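# Optimal Walk Lengths for Skip-Gram Statistics of Non-Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk embeddings are trained on the visit counts and co-occurrence counts of a finite walk, but they are usually analyzed through the limits of these counts. This paper determines how long the walk must be for every count to be within relative error $\varepsilon$ of its limit, without assuming reversibility. For every irreducible chain, we reduce the question for visit counts to the supremum of a sum of independent transitions. If no transition between distinct states has probability above $1/2$, the required length for small $\varepsilon$ is $\Theta(\Gamma^2/\varepsilon^2)$, where $\Gamma$ is Talagrand's $\gamma_2$ functional of the square root of the commute time. For co-occurrence counts in any fixed window it is $\Theta((\Gamma^2+B)/\varepsilon^2)$, where $B$ is an explicit measure of rare pairs. These bounds hold chain by chain. They extend the majorizing measure description of blanket times, due to Ding, Lee and Peres, to non-reversible chains at small tolerance. In this generality the cover time can underestimate the required length by a logarithmic factor.

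## 1 Introduction

Many learning algorithms observe a network or a Markov source only through a trajectory. The length of that trajectory is both their sample size and their main computational cost.

**Skip-gram statistics** record how often each state occurs and how often two states occur within a short window. They are the input to DeepWalk [1], node2vec [2] and embeddings based on pointwise mutual information (PMI) [3]. Their ergodic limits have closed forms [4], [5], and much of the theory of these methods concerns the limits alone. To apply that theory, one needs to know when a finite walk is close to them.

**Non-reversible chains** include walks on directed networks and most Markov models of text. For reversible chains, Ding, Lee and Peres [6] determined the time needed for all visit counts to become accurate. Their lower bound uses an isomorphism between local times and the Gaussian free field, which requires reversibility. For general chains there are upper bounds based on mixing times [7], [8] or on chaining. To our knowledge, no matching lower bound was known.

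**Contributions:** We give matching upper and lower bounds on the walk length for non-reversible chains. For visit counts, we prove an equivalence with independent sampling that holds for every irreducible chain, and we evaluate it in terms of commute times. We then determine the walk length for the whole co-occurrence matrix, for every fixed window. Finally, we show that on a lazy chain no estimator of the stationary distribution on $n$ states saves more than a factor $O((\log\log n)^2)$ over counting. This holds even if the estimator knows every transition probability to within a factor of two.

**Paper organization:** Section 2 defines the problem and reviews earlier work. Section 3 states the results, and Section 4 applies them to walks on cycles. Section 5 discusses what remains open. The proofs are in Appendix A.

**Notation:** Throughout, $(X_s)_{s\ge0}$ is an irreducible Markov chain on a set $V$ of $n\ge2$ states, with transition matrix $P$, stationary distribution $\pi$ and natural filtration $(\mathcal F_s)$. We write $\tau_x=\min\{s\ge0:X_s=x\}$ and
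$$h_x(u)=\mathbb E_u\tau_x,\qquad H=\max_{u,x}h_x(u),\qquad \kappa(x,y)=h_x(y)+h_y(x).$$
Both the commute time $\kappa$ and $\sqrt\kappa$ are metrics. The chain is *lazy* if $P(x,x)\ge1/2$ for all $x$. An unmarked norm $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Background and related work

### 2.1 Skip-gram statistics and their ergodic limits

Fix a window $w\ge1$ and put $F_s(y)=\frac1w\sum_{v=1}^w\mathbf 1\{X_{s+v}=y\}$. The visit counts and co-occurrence counts are
$$N_t(x)=\sum_{s<t}\mathbf 1\{X_s=x\},\qquad n_t(x,y)=\sum_{s<t}\mathbf 1\{X_s=x\}F_s(y).$$
Almost surely $N_t/t\to\pi$ and $n_t/t\to Q$ [5, Lemma 1], where
$$Q(x,y)=\pi_xK(x,y),\qquad K=\frac1w\sum_{v=1}^wP^v.$$
Pairs with $Q(x,y)=0$ never occur.

**Definition 1 (Walk length).** Let
$$\mathrm{err}_0(t)=\max_x\Big|\frac{N_t(x)}{t\pi_x}-1\Big|,\qquad \mathrm{err}_w(t)=\max_{Q(x,y)>0}\Big|\frac{n_t(x,y)}{tQ(x,y)}-1\Big|.$$
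For $w\ge0$, let $\ell_w(\varepsilon)$ be the least integer $\ell\ge1$ such that $\mathbb P_u(\mathrm{err}_w(t)>\varepsilon)\le1/4$ for each $t\ge\ell$ and each starting state $u$.

Summing over $y$ shows that $\mathrm{err}_0\le\mathrm{err}_w$. Relative error is the natural criterion for embeddings. If $\mathrm{err}_w\le\varepsilon\le1/2$, every finite PMI entry is within $O(\varepsilon)$ of its limit. The skip-gram objective, averaged over unigram negative samples, is then also within a factor $1\pm3\varepsilon$ of its limit at every embedding.

### 2.2 Bounds for finite walks

Qiu et al. [8] bound the additive spectral error of co-occurrence matrices in terms of the mixing time. Kloepfer et al. [9] give convergence rates in the number and length of walks. For relative error, the Chernoff bound of [7] gives a length of order $t_{\rm mix}\log n/(\pi_{\min}\varepsilon^2)$ for visit counts from a stationary start. Chan, Ding and Li [10] study the learning of chains through the time needed to visit every state $k$ times. Their bounds on that time are tight for reversible chains and have logarithmic gaps in general.

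The time at which all visit counts become proportional to $\pi$ is the *blanket time* of Winkler and Zuckerman [11]. Building on [12], Ding, Lee and Peres [6] proved that for reversible chains the blanket time, the cover time and $\gamma_2(\sqrt\kappa)^2$ have the same order. This is the closest earlier result.

The same gap between upper and lower bounds appears in the theory of local times. For general Markov processes, Eisenbaum and Kaspi [13] prove that a Gaussian condition is sufficient for continuity. Necessity was established for Lévy processes [14] and for symmetric processes [15]. Our upper bounds are what these chaining results suggest. The main new content is in the lower bounds.

### 2.3 Chaining functionals

A sequence $(\mathcal P_m)_{m\ge0}$ of successively finer partitions of $V$ is *admissible* if $\mathcal P_0=\{V\}$ and $|\mathcal P_m|\le2^{2^m}$. Let $\mathcal P_m(x)$ be the cell containing $x$. For a pseudometric $\rho$ and $\alpha\in\{1,2\}$, define
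$$\gamma_\alpha(\rho)=\min_{(\mathcal P_m)}\max_x\sum_{m\ge0}2^{m/\alpha}\,\mathrm{diam}_\rho\,\mathcal P_m(x).$$
We use the following facts. The first three are in [16, Chapter 2].

* **(F1)** The functional $\gamma_2$ is monotone in $\rho$. Also $\gamma_2(\rho+\rho')\le C(\gamma_2(\rho)+\gamma_2(\rho'))$ and $\gamma_1(\kappa)\le\gamma_2(\sqrt\kappa)^2$. If $\mathcal N(r)$ is the covering number, then $\mathrm{diam}_\rho V\le\gamma_2(\rho)\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$. If $j$ points are pairwise at distance at least $r$, then $\gamma_2(\rho)\ge cr\sqrt{\log j}$.
* **(F2)** A centered Gaussian process with $\rho(x,y)^2=\mathbb E(G_x-G_y)^2$ satisfies $c\gamma_2(\rho)\le\mathbb E\max_xG_x\le C\gamma_2(\rho)$.
* **(F3)** Suppose a centered process satisfies $\mathbb P(|Z_x-Z_y|\ge z)\le2\exp(-\min\{z^2/\rho_2(x,y)^2,\ z/\rho_1(x,y)\})$ for metrics $\rho_1,\rho_2$. Then $\mathbb E\max_{x,y}|Z_x-Z_y|\le C(\gamma_2(\rho_2)+\gamma_1(\rho_1))$.
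* **(F4)** (Bednorz and Latała [17].) Given vectors $(z_x)_{x\in V}$, let $b=\mathbb E\max_x\sum_i\epsilon_iz_x(i)$, where the $\epsilon_i$ are independent uniform signs. One can write $z_x=z_x'+z_x''$ so that $\|z_x'\|_1\le Cb$ for all $x$ and the pseudometric $\|z_x''-z_y''\|_2$ has $\gamma_2\le Cb$.

## 3 Analytical framework and results

Two obstacles stand in the way of a lower bound. Without reversibility, visit counts have no isomorphism with a Gaussian field. In addition, the central limit theorem describes them only as $t\to\infty$ for a fixed chain, whereas we need constants that are uniform over chains. We proceed in three steps:

1. *Remove the dependence.* We compare the walk, in both directions, with a fixed number of independent transitions from each state.
2. *Evaluate the independent problem.* One metric, the commute time, controls both the variances and the sizes of the summands. This is enough to force Gaussian behavior of the supremum.
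3. *Pass from states to pairs.* We show that the remaining error is governed by rare pairs.

### 3.1 Reduction to independent transitions

Define the centered hitting-time increment
$$\phi_x(u,v)=h_x(v)-Ph_x(u).$$
Let $Y_{u,i}\sim P(u,\cdot)$, for $u\in V$ and $i\ge1$, be independent. For a vector $k=(k_u)$ of nonnegative integers, define $S(k)\in\mathbb R^V$ by
$$S_x(k)=\sum_u\sum_{i\le k_u}\phi_x(u,Y_{u,i}).$$

**Definition 2 (Discrepancy and its independent counterpart).** Let $R_t(x)=N_t(x)/\pi_x-t$. For integers $t\ge1$, set
$$D(t)=\max_u\mathbb E_u\max_{s\le t}\|R_s\|,\qquad W(t)=\mathbb E\|S(\lceil t\pi\rceil)\|,\qquad A(t)=W(t)+H.$$
Let $t_A(\varepsilon)=\min\{t:A(t)\le\varepsilon t\}$.

**Theorem 1 (Equivalence with independent sampling).** *For every irreducible chain:*

1. *If $A(t)\le t/7$, then $D(t)\le18A(t)$.*
2. *If $D(t)\le t/4$, then $A(t)\le8D(t)$.*
3. *If $\varepsilon\le1/48$, then $A(t)\le96\varepsilon t$ for all $t\ge\ell_0(\varepsilon)$, and*
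$$t_A(96\varepsilon)\le\ell_0(\varepsilon)\le t_A(\varepsilon/144).$$

Appendix A.2 contains the proof. We generate the walk by reading the $Y_{u,i}$ as a stack of instructions at each state, as in [18], [19]. If the walk is stopped before it passes the prescribed depth in any stack, Jensen's inequality bounds its fluctuation by that of $S$. If it is stopped after reaching that depth in every stack, Jensen's inequality gives the reverse bound. This step is a form of multiparameter optional sampling [20]. Hitting times also serve as potentials for discrepancy in the study of rotor walks [21].

### 3.2 Visit counts

Set
$$\Gamma=\gamma_2(\sqrt\kappa).$$
Call the chain *non-degenerate* if $P(u,v)\le1/2$ whenever $u\ne v$. This class contains all lazy chains and all simple random walks on strongly connected digraphs with out-degrees at least two.

**Theorem 2 (Walk length for visit counts).** *Every irreducible chain satisfies $\ell_0(\varepsilon)\le C\Gamma^2/\varepsilon^2$ for $0<\varepsilon\le1$. Every non-degenerate irreducible chain satisfies*
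$$\ell_0(\varepsilon)\ge c\,\Gamma^2/\varepsilon^2\qquad\text{for }0<\varepsilon\le c.$$

The proof, in Appendix A.3, shows that $W(t)$ has order $\sqrt t\,\Gamma$ once $t\ge C\Gamma^2$. At that sample size the empirical distances between the functions $\phi_x$ retain enough of their population geometry for (F4) to apply.

The $\gamma_2$ functional of a finite metric can be approximated within a constant factor in deterministic polynomial time [6]. The same is therefore true of the walk length in Theorem 2.

### 3.3 Co-occurrence counts

**Definition 3 (Rarity).** For a finite family $a=(a_i)$ of positive numbers, let
$$\mathrm{rar}(a)=\sup_{q>0}\frac{\log(1+\#\{i:a_i\le q\})}{q}.$$
Let $B$ be the rarity of the positive entries of $Q$.

**Theorem 3 (Walk length for co-occurrence counts).** *For every non-degenerate irreducible chain, every $w\ge1$ and every $0<\varepsilon\le c/w^6$,*
$$c\,\frac{\Gamma^2+w^{-5}B}{\varepsilon^2}\ \le\ \ell_w(\varepsilon)\ \le\ C\,\frac{\Gamma^2+wB}{\varepsilon^2}.$$
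*The upper bound holds for every irreducible chain and every $0<\varepsilon\le1$.*

For a fixed window, the length is thus $\Theta((\Gamma^2+B)/\varepsilon^2)$. The cost of exploring the chain and the cost of observing rare pairs are added, whereas bounds based on mixing times multiply them.

The proof is in Appendix A.4. Counts of different pairs are dependent, but one step of the walk changes their conditional expectations by at most $2w$ in total. This permits a second moment argument on an average of exponential martingales.

### 3.4 Arbitrary estimators

The lower bounds above concern the counts themselves. The next theorem limits what any other use of the trajectory can gain.

**Theorem 4 (Local minimax lower bound).** *Let $P$ be lazy and irreducible, and let $0<\varepsilon\le c$. Suppose an estimator $\tilde\pi$ based on $X_0,\dots,X_t$ satisfies*
$$\max_x|\tilde\pi_x/\pi'_x-1|\le\varepsilon$$
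*with probability at least $3/4$, from every start, under every chain $P'$ with $P/2\le P'\le2P$ entrywise. Here $\pi'$ is the stationary distribution of $P'$. Then*
$$t\ge\frac{c\,\Gamma^2}{\varepsilon^2(\log\log16n)^2}.$$

Appendix A.5 proves this by constructing perturbations of $P$ whose stationary distributions are known exactly.

## 4 Walk lengths on cycles

**A deterministic cycle.** If $P(x,x+1)=1$ on $\mathbb Z_n$, then $W=0$ and $H=n-1$. Theorem 1 gives $\ell_0(\varepsilon)=\Theta(n/\varepsilon)$, whereas $\Gamma^2=\Theta(n\log n)$. Some non-degeneracy assumption is therefore needed in Theorem 2.

**A biased cycle.** For large $n$, let $\beta=n^{-1/2}$, $P(x,x)=1/2$ and $P(x,x\pm1)=(1\pm\beta)/4$. The stationary distribution is uniform and the drift is $\beta/2$. Hence $H$ and the cover time are at most $2n/\beta=2n^{3/2}$.

Suppose both arcs between $x$ and $y$ have length at least $1/\beta$. By the gambler's ruin formula, the walk from $x$ reaches $y$ before returning to $x$ with probability at most $C\beta$. This probability equals $1/(\pi_x\kappa(x,y))$ [22, Chapter 2], so $\kappa(x,y)\ge cn^{3/2}$. There are $c\sqrt n$ points that are pairwise separated in this way, and (F1) gives $\Gamma^2=\Theta(n^{3/2}\log n)$.

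For fixed $w$, all positive entries of $Q$ have order $1/n$, so $B=O(n\log n)$. For small $\varepsilon$ it follows that
$$\ell_w(\varepsilon)=\Theta(n^{3/2}\log n/\varepsilon^2).$$
The cover time thus misses a factor $\log n$, which cannot happen for reversible chains. The mixing time has order $n^2$, so the Chernoff bound of Section 2.2 is too large by a factor $n^{3/2}$.

## 5 Concluding remarks

We determined the walk length needed for skip-gram statistics to approach their ergodic limits in relative error, without assuming reversibility. The functional $\gamma_2(\sqrt\kappa)^2$ remains the right parameter for directed walks, although it no longer has the order of the cover time.

Three questions are left open. The factors $w^{-5}$ and $w$ in Theorem 3 do not match, so the bounds need not be sharp for growing windows. We do not know whether the factor $(\log\log16n)^2$ in Theorem 4 can be removed. Finally, our lower bounds require a small tolerance, and they do not characterize the cover time of a non-reversible chain.

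## Appendix A

### A.1 Hitting-time identities

For functions of a transition, write $\langle\chi,\chi'\rangle=\sum_{u,v}\pi_uP(u,v)\chi(u,v)\chi'(u,v)$. Put
$$d(x,y)^2=\langle\phi_x-\phi_y,\phi_x-\phi_y\rangle,\qquad \psi_y(u,v)=\mathbf 1\{v=y\}-P(u,y),$$
and define the martingale $M_t(x)=\sum_{s<t}\phi_x(X_s,X_{s+1})$.

**Lemma 1.**

1. $\|M_t+R_t\|\le H$ and $\|R_{t+1}-R_t\|\le H$.
2. $\sum_x\pi_x\phi_x=0$ and $\psi_y=\sum_x\pi_xP(x,y)(\phi_x-\phi_y)$.
3. For $x\ne y$, we have $|\phi_x-\phi_y|\le\kappa(x,y)$ and $1/\pi_x\le(1-P(x,x))\kappa(x,y)$. Moreover,
$$d(x,y)^2=2\kappa(x,y)-1/\pi_x-1/\pi_y.$$

*Proof.* A first-step decomposition and the mean return time formula give
$$(P-I)h_x=-1+\mathbf 1_x/\pi_x.\tag{1}$$
Summing along the path yields $M_t(x)+R_t(x)=h_x(X_t)-h_x(X_0)$. Each increment of $R_t(x)$ is either $-1$ or $1/\pi_x-1=Ph_x(x)$. This proves part 1.

By (1), $P-I$ annihilates both $\sum_x\pi_xh_x$ and $\sum_x\pi_xP(x,y)(h_x-h_y)-\mathbf 1_y$. By irreducibility both functions are constant. Applying the map $g\mapsto g(v)-Pg(u)$ gives part 2.

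For part 3, let $g=h_x-h_y$. The triangle inequality for hitting times gives $g(x)\le g\le g(y)$, and $g(y)-g(x)=\kappa(x,y)$. Hence $|g(v)-Pg(u)|\le\kappa(x,y)$ and
$$1/\pi_x=Pg(x)-g(x)\le(1-P(x,x))\kappa(x,y).$$
Finally, $d(x,y)^2=\sum_u\pi_u(g(u)^2-(Pg)(u)^2)$. Substituting $Pg=g+\mathbf 1_x/\pi_x-\mathbf 1_y/\pi_y$ gives the formula. ∎

### A.2 Proof of Theorem 1

Construct the walk so that its $i$-th departure from $u$ leads to $Y_{u,i}$. Then $M_t=S(N_t)$.

**Lemma 2.** *Let $T$ be a stopping time of the walk with $\mathbb ET<\infty$, and let $k$ be deterministic.*

*(a) If $N_T\le k$ coordinatewise almost surely, then $\mathbb E\|M_T\|\le\mathbb E\|S(k)\|$.*

*(b) If $N_T\ge k$ coordinatewise almost surely, then $\mathbb E\|M_T\|\ge\mathbb E\|S(k)\|$.*

*Proof.* (a) The event that the stopped walk equals a given path depends only on the entries that this path uses. Given that event, the other entries keep their original law. Hence $\mathbb E[S(k)\mid\mathcal F_T]=M_T$, and Jensen's inequality applies.

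(b) Let $\mathcal G$ be generated by the entries $Y_{u,i}$ with $i\le k_u$. All of them have been used by time $T$, so
$$M_T(x)-S_x(k)=\sum_{s<T}\mathbf 1\{N_s(X_s)\ge k_{X_s}\}\,\phi_x(X_s,X_{s+1}).$$
When the indicator equals one, the next entry has been revealed by neither $\mathcal G$ nor $\mathcal F_s$. The summands are therefore bounded martingale differences for $(\mathcal G\vee\mathcal F_s)$. Optional stopping gives $\mathbb E[M_T\mid\mathcal G]=S(k)$, and Jensen's inequality applies again. ∎

**Lemma 3.** *If $\mathbb P_u(\max_{s\le t}\|R_s\|>a)\le1/3$ for every $u$, then $D(t)\le3a$.*

*Proof.* The vector $R_1$ is determined by the starting state, so every one-step increment of $R$ has norm at most $a$. When $\|R_s\|$ first exceeds $a$, it is thus at most $2a$. The strong Markov property gives $D(t)\le2a+D(t)/3$. ∎

**Part 1.** By Jensen's inequality, $\mathbb E\|S(k)\|$ is nondecreasing in $k$. Since $\lceil2t\pi\rceil\le2\lceil t\pi\rceil$, the triangle inequality gives $W(2t)\le2W(t)$.

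Write $A=A(t)$. Let $\sigma$ be the first time that $\|R_s\|>6A$, and let $T=\sigma\wedge t$. Then $\|R_T\|\le7A\le t$, so $N_T\le2t\pi$. Lemmas 1 and 2(a) give
$$\mathbb E_u\|R_T\|\le W(2t)+H\le2A.$$
Hence $\mathbb P_u(\sigma\le t)\le1/3$ for every $u$, and Lemma 3 gives $D(t)\le18A$.

**Part 2.** Write $D=D(t)$. Since $|R_{\tau_x\wedge t}(x)|=\tau_x\wedge t$, we have $\mathbb E_u(\tau_x\wedge t)\le D$ and $\mathbb P_u(\tau_x>t)\le1/4$. It follows that $H\le D+H/4$, so $H\le2D$.

Divide time into blocks of length $t$. Call a block *good* if the increment of $R$ over it has norm at most $t/2$. Given the past, each block is good with probability at least $1/2$. Let $J$ be the index of the second good block, and let $T=Jt$. Then $\mathbb EJ\le4$.

Each good block visits every $x$ at least $t\pi_x/2$ times, so $N_T\ge\lceil t\pi\rceil$. Also,
$$\mathbb E\|R_T\|\le\sum_{i\ge1}\mathbb E\big[\mathbf 1\{J\ge i\}\,\|R_{it}-R_{(i-1)t}\|\big]\le4D.$$
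Lemma 2(b) gives $W(t)\le4D+H$, and therefore $A(t)\le8D$.

**Part 3.** Let $t\ge\ell_0(\varepsilon)$, and let $\sigma$ be the first time that $\|R_s\|>4\varepsilon t$. On $\{\sigma\le t\}$ we have $2t-\sigma\in[t,2t]$. Hence $\|R_{2t}-R_\sigma\|\le2\varepsilon t$ with conditional probability at least $3/4$, and
$$\tfrac34\,\mathbb P_u(\sigma\le t)\le\mathbb P_u(\|R_{2t}\|>2\varepsilon t)\le\tfrac14.\tag{2}$$
Lemma 3 gives $D(t)\le12\varepsilon t\le t/4$. Part 2 then gives $A(t)\le96\varepsilon t$.

Conversely, let $t=t_A(\varepsilon/144)$. Part 1 gives $D(t)\le\varepsilon t/8$. For $t'\ge t$, the Markov property gives $D(t')\le\lceil t'/t\rceil D(t)\le\varepsilon t'/4$. By Markov's inequality, $\ell_0(\varepsilon)\le t$. ∎

### A.3 Proof of Theorem 2

Throughout this subsection $t\ge\Gamma^2$ and $k=\lceil t\pi\rceil$. By (F1) and Lemma 1, $\Gamma^2\ge H$ and $\Gamma^2\ge1/\pi_u$ for all $u$. In particular, $t\pi_u\le k_u\le2t\pi_u$.

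**Upper bound.** The difference $S_x(k)-S_y(k)$ is a sum of independent centered terms. They are bounded by $\kappa(x,y)$ and have total variance at most $4t\kappa(x,y)$. By Bernstein's inequality, (F3) applies with $\rho_2=C\sqrt{t\kappa}$ and $\rho_1=C\kappa$. Since $\sum_x\pi_xS_x=0$, we have $\|S\|\le\max_{x,y}|S_x-S_y|$. Thus
$$A(t)\le C(\sqrt t\,\Gamma+\Gamma^2)\le C\sqrt t\,\Gamma.$$
Theorem 1 now gives
$$D(t)\le\varepsilon t/16\qquad\text{for all }t\ge C\Gamma^2/\varepsilon^2,\tag{3}$$
which proves the upper bound.

The lower bound uses two lemmas.

**Lemma 4.** *A non-degenerate chain satisfies $\gamma_2(d)\ge c\Gamma$.*

*Proof.* Let $\chi\mapsto G(\chi)$ be the linear centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and let $G_x=G(\phi_x)$. Put
$$\nu_y=\sum_{x\ne y}\pi_xP(x,y)\in(0,\pi_y],\qquad \Xi_y=G(\psi_y)/\nu_y.$$
By Lemma 1, $\Xi_y$ is a convex combination of the differences $G_x-G_y$. Hence $\mathbb E\max_y\Xi_y\le2\,\mathbb E\max_xG_x$.

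For $y\ne z$, we have $\langle\psi_y,\psi_z\rangle=-\sum_u\pi_uP(u,y)P(u,z)\le0$. Non-degeneracy gives
$$\langle\psi_y,\psi_y\rangle=\sum_u\pi_uP(u,y)(1-P(u,y))\ge\nu_y/2.$$
Therefore $\mathbb E(\Xi_y-\Xi_z)^2\ge(1/\pi_y+1/\pi_z)/2$.

Let $\Xi'$ be a copy of $\Xi$ independent of $G$. By Lemma 1, the increments of $G_y+\sqrt2\,\Xi'_y$ have variance at least $2\kappa$. Two applications of (F2) give $\Gamma\le C\,\mathbb E\max_xG_x\le C\gamma_2(d)$. ∎

Let $z_x$ be the vector with coordinates $\phi_x(u,Y_{u,i})$, for $u\in V$ and $i\le k_u$. Put $\hat d(x,y)=\|z_x-z_y\|_2$ and $\eta=(\Gamma^2/t)^{1/4}\le1$.

**Lemma 5.** *With probability at least $1/2$, all $x,y$ satisfy*
$$\hat d(x,y)\ge\sqrt t\,\big(d(x,y)-128\,\eta\sqrt{\kappa(x,y)}\big).$$

*Proof.* The pseudometric $\bar d=(\mathbb E\hat d^{\,2})^{1/2}$ satisfies $\sqrt t\,d\le\bar d\le2\sqrt{t\kappa}$. If $Z$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds give $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|>2\sqrt z)\le2e^{-z}$. This applies to $Z=\hat d(x,y)^2/\kappa(x,y)^2$.

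Take an admissible sequence attaining $\Gamma$. Choose one representative in each cell of $\mathcal P_m$. Let $V_m$ be the set of representatives, and let $x_m$ represent $\mathcal P_m(x)$. Use $z=8\cdot2^m$ for pairs in $V_m\cup V_{m+1}$. Except with probability at most $\sum_m8(16e^{-8})^{2^m}<1/2$,
$$|\hat d(x,y)-\bar d(x,y)|\le6\cdot2^{m/2}\kappa(x,y)\quad\text{for all }m\text{ and all }x,y\in V_m\cup V_{m+1}.\tag{4}$$

Assume (4). Write $\delta_i$ for the $\sqrt\kappa$-diameter of $\mathcal P_i(x)$, and put $\rho=2^{-m/2}\Gamma$. Then $2^{i/2}\delta_i\le\Gamma\le\sqrt t$ and $\sum_{i\ge m}\delta_i\le\rho$. Summing along $x_m,x_{m+1},\dots$, which is eventually equal to $x$, gives
$$\hat d(x,x_m)\le\sum_{i\ge m}\big(2\sqrt t\,\delta_i+6\cdot2^{i/2}\delta_i^2\big)\le8\sqrt t\,\rho.$$
We also have $\bar d(x,x_m)\le2\sqrt t\,\rho$.

Let $x\ne y$ and $r=\sqrt{\kappa(x,y)}$. Applying (4) to $x_m,y_m$ gives
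$$\hat d(x,y)\ge\bar d(x,y)-20\sqrt t\,\rho-6(\Gamma/\rho)(r+2\rho)^2.$$
Since $r\le\Gamma$, we can choose $m$ with $\eta r/2\le\rho\le\eta r$. The two subtracted terms then total at most $20\sqrt t\,\eta r+108\,\Gamma r/\eta=128\sqrt t\,\eta r$. ∎

**Lower bound.** Condition on the $Y_{u,i}$ and apply (F4) to the vectors $z_x$, with Bernoulli supremum $b\ge0$. Since $\|z_x-z_y\|\le\kappa(x,y)$, taking the inner product of $z_x-z_y$ with its decomposition gives
$$\hat d(x,y)^2\le Cb\,\kappa(x,y)+\hat d(x,y)\,\|z_x''-z_y''\|_2.$$
Hence $\hat d(x,y)\le C\sqrt{b\,\kappa(x,y)}+\|z_x''-z_y''\|_2$. By (F1),
$$\gamma_2(\hat d)\le C(\sqrt b\,\Gamma+b)\le C(b+\Gamma^2).$$

Now work on the event of Lemma 5. Using Lemma 4 and $\Gamma^2=\eta^2\sqrt t\,\Gamma$, we obtain
$$c\sqrt t\,\Gamma\le\sqrt t\,\gamma_2(d)\le C\big(\gamma_2(\hat d)+\eta\sqrt t\,\Gamma\big)\le C\big(b+\eta\sqrt t\,\Gamma\big).$$
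There is thus a universal $C_1$ such that, for $t\ge C_1\Gamma^2$, we have $b\ge c\sqrt t\,\Gamma$ with probability at least $1/2$. Symmetrization for independent centered summands gives $\mathbb Eb\le2W(t)$. Therefore
$$W(t)\ge c\sqrt t\,\Gamma\qquad\text{for }t\ge C_1\Gamma^2.$$

Take $t=\max\{\ell_0(\varepsilon),\lceil C_1\Gamma^2\rceil\}$. Theorem 1 gives $W(t)\le96\varepsilon t$, so $t\ge c\Gamma^2/\varepsilon^2$. If $\varepsilon$ is below a universal constant, this exceeds $\lceil C_1\Gamma^2\rceil$. In that case $t=\ell_0(\varepsilon)$, which proves the bound. ∎

### A.4 Proof of Theorem 3

For a pair $a=(x,y)$, write $K_a=K(x,y)$, $Q_a=Q(x,y)$ and
$$\Delta_r(a)=n_r(a)-K_aN_r(x)=\sum_{s<r}\mathbf 1\{X_s=x\}(F_s(y)-K_a).$$

**Upper bound.** On $\{X_s=x\}$, the variable $F_s(y)\in[0,1]$ has conditional mean $K_a$. Thus $\mathbb E[e^{\theta(F_s(y)-K_a)}\mid\mathcal F_s]\le e^{\theta^2K_a}$ there, for $|\theta|\le1$. Since $F_s$ is $\mathcal F_{s+w}$-measurable, each residue class of $s$ modulo $w$ gives an exponential supermartingale. Hölder's inequality over the classes yields
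$$\mathbb E\exp\big([\theta\Delta_t(a)-\theta^2K_aN_t(x)]/w\big)\le1.$$
Taking $\theta=\pm\varepsilon/8$ gives
$$\mathbb P\big(|\Delta_t(a)|>\varepsilon tQ_a/2,\ N_t(x)\le2t\pi_x\big)\le2\exp\big(-\varepsilon^2tQ_a/(32w)\big).$$

The $j$-th smallest positive $Q_a$ is at least $\log(j+1)/B$. For $t\ge160wB/\varepsilon^2$, these probabilities therefore sum to at most $2\sum_{j\ge1}(j+1)^{-5}<1/8$. For $t\ge C\Gamma^2/\varepsilon^2$, (3) gives $\mathbb P(\mathrm{err}_0(t)>\varepsilon/2)\le1/8$. Outside these events, $\mathrm{err}_w(t)\le\varepsilon$.

**Lower bound.** Call a pair $a$ *rare* if $0<K_a\le1/(4w^2)$.

**Lemma 6.** *Let $\mathcal A$ be a set of $j\ge1$ rare pairs with $q/2<Q_a\le q\le1$. If $\varepsilon\le c/w^6$, then*
$$\ell_w(\varepsilon)\ge\frac{c\log(j+1)}{w^5q\,\varepsilon^2}.$$

*Proof.* Start the walk from $\pi$. Put $t=\max\{\ell_w(\varepsilon),\lceil w/(\varepsilon q)\rceil\}$ and $m=tq$, so that $w\le\varepsilon m$. All maxima and sums over $a$ below range over $\mathcal A$.

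*Step 1: martingales.* The process $U_r(a)=\mathbb E[\Delta_r(a)\mid\mathcal F_r]$ is a martingale with $|U_r(a)-\Delta_r(a)|\le w$. Its increments are
$$\xi_r(a)=\sum_{\max(0,r-w)\le s<r}\mathbf 1\{X_s=x\}\big(\mathbb E[F_s(y)\mid\mathcal F_r]-\mathbb E[F_s(y)\mid\mathcal F_{r-1}]\big).$$
Since $\sum_yF_s(y)=1$ and the walk is stationary,
$$\sum_a|\xi_r(a)|\le2w,\qquad\mathbb E|\xi_r(a)|\le2wq.\tag{5}$$

*Step 2: accuracy keeps the martingales small.* If $r\le2t$ and $\mathrm{err}_w(r)\le\varepsilon$, then $\max_a|\Delta_r(a)|\le4\varepsilon m$. Let $\sigma$ be the first $r$ with $\max_a|U_r(a)|>9\varepsilon m$. On $\{\sigma\le t\}$ we have $\max_a|\Delta_\sigma(a)|>8\varepsilon m$. Moreover, $\Delta_{2t}-\Delta_\sigma$ is the statistic $\Delta_{2t-\sigma}$ of the walk restarted at $X_\sigma$. As in (2), it follows that $\mathbb P(\sigma\le t)\le1/3$.

The event $E=\{\sigma>t,\ \mathrm{err}_w(t)\le\varepsilon\}$ therefore has probability at least $5/12$. By (5), we always have $|U_{r\wedge\sigma}(a)|\le11\varepsilon m$.

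*Step 3: occurrences force quadratic variation.* Suppose $X_s=x$ and $F_s(y)>0$, and consider $U_{s+w}(a)-U_s(a)$. The window that starts at $s$ contributes at least $1/w-K_a$. At most $w-1$ earlier windows are unfinished at time $s$. Each contributes at least $-K_a$, because its remaining part has conditional mean at most $K_a$ when $X_s=x$. Each of the $w-1$ later windows also contributes at least $-K_a$. Hence
$$U_{s+w}(a)-U_s(a)\ge1/w-2wK_a\ge1/(2w).$$
By the Cauchy–Schwarz inequality, $\sum_{s<r\le s+w}\xi_r(a)^2\ge1/(4w^3)$.

On $E$ there are at least $n_t(a)-w\ge m/4$ such times $s\le t-w$. Each $r$ belongs to at most $w$ of the corresponding intervals, so
$$\sum_{r\le t}\xi_r(a)^2\ge\frac m{16w^4}\qquad\text{on }E,\text{ for every }a.\tag{6}$$
Comparing (6) with $\mathbb EU_{t\wedge\sigma}(a)^2\le(11\varepsilon m)^2$ gives $w^4\varepsilon^2m\ge1/5000$.

*Step 4: the factor $\log(j+1)$.* Put $\theta=5000w^4\varepsilon$ and $\lambda=\theta\varepsilon m\ge1$. Our assumption on $\varepsilon$ ensures that $|\theta\xi_r(a)|\le1/2$. Define the mean-one martingales
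$$Z_r(a)=\prod_{i\le r\wedge\sigma}(1+\theta\xi_i(a)),\qquad\bar Z_r=\frac1j\sum_aZ_r(a).$$
We use $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$. It gives $0\le Z_r(a)\le e^{11\lambda}$ always. On $E$, together with (6), it gives
$$\log Z_t(a)\le11\lambda-\frac{\theta^2m}{64w^4}\le-1.$$
Thus $\bar Z_t\le1/2$ on $E$, and $\mathrm{Var}\,\bar Z_t\ge5/48$. On the other hand, orthogonality of martingale increments and (5) give
$$\mathrm{Var}\,\bar Z_t\le\frac{e^{22\lambda}\theta^2}{j^2}\sum_{r\le t}\mathbb E\Big(\sum_a|\xi_r(a)|\Big)^2\le\frac{4w^2\theta^2m\,e^{22\lambda}}j\le\frac{Cw^6e^{23\lambda}}j.$$
Since $\lambda\ge1$, it follows that $\log(j+1)\le Cw\lambda$. Equivalently,
$$t\ge\frac{c\log(j+1)}{w^5q\,\varepsilon^2}.$$
If $w^6\varepsilon$ is below a universal constant, this exceeds $\lceil w/(\varepsilon q)\rceil$, so $t=\ell_w(\varepsilon)$. ∎

Write $L=\varepsilon^2\ell_w(\varepsilon)$, and let $j_i$ be the number of rare pairs with $2^{-i-1}<Q_a\le2^{-i}$. Lemma 6 gives $\log(1+j_i)\le Cw^5L\,2^{-i}$. The function $j\mapsto\log(1+j)$ is subadditive. Summing a geometric series therefore shows that the entries $Q_a$ of rare pairs have rarity at most $Cw^5L$.

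Each row $x$ contains at most $4w^2$ other positive entries, and each of them is at least $\pi_x/(4w^2)$. Their rarity is thus at most $16w^4\,\mathrm{rar}(\pi)$. By Lemma 1, a state with $\pi_x\le q$ is at $\sqrt\kappa$-distance at least $q^{-1/2}$ from every other state. Hence (F1) gives $\mathrm{rar}(\pi)\le C\Gamma^2$, and
$$B\le Cw^5L+Cw^4\Gamma^2.$$
Finally, $\ell_w\ge\ell_0$, so Theorem 2 gives $\Gamma^2\le CL$. Together these bounds give $\Gamma^2+w^{-5}B\le CL$. ∎

### A.5 Proof of Theorem 4

**Step 1: a local packing.** Let $\Sigma^2$ be the maximum of $r^2\log|\mathcal A|$ over $r>0$ and sets $\mathcal A\subseteq V$ with $|\mathcal A|\ge2$ whose pairwise $\sqrt\kappa$-distances lie in $[r,4r]$.

Covering each ball of radius $2r$ by a maximal $r$-separated subset gives $\log\mathcal N(r)\le\log\mathcal N(2r)+\Sigma^2/r^2$. Hence $\log\mathcal N(r)\le\min\{\log n,\ 2\Sigma^2/r^2\}$. The diameter is at most $\Sigma/\sqrt{\log2}$, so (F1) gives
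$$\Gamma\le C\Sigma\log\log16n.\tag{7}$$
Fix $\mathcal A$ and $r$ attaining $\Sigma$, and fix $o\in\mathcal A$. Since the chain is lazy, Lemma 1 gives $\kappa\le d^2\le2\kappa$.

**Step 2: perturbed chains.** Let $\theta=10\varepsilon/r^2$. For $x\in\mathcal A$, define
$$\chi_x=\theta(\phi_x-\phi_o),\qquad f_x(y)=-\langle\chi_x,\phi_y\rangle,$$
$$\pi^x_u=\pi_u(1+f_x(u)),\qquad P^x(u,v)=P(u,v)\Big(1+\frac{\chi_x(u,v)}{1+f_x(u)}\Big).$$

Lemma 1 gives $|\chi_x|\le160\varepsilon$ and $\sum_y\pi_yf_x(y)=0$. Together with the triangle inequality for $\kappa$, it also gives $|d(x,y)^2-d(o,y)^2|\le3\kappa(x,o)$ for all $y$. By polarization, the oscillation of $f_x$ is at most $3\theta\kappa(x,o)$, so $\|f_x\|\le480\varepsilon$. For small $\varepsilon$, it follows that $P^x$ is a transition matrix with $P/2\le P^x\le2P$.

Since $\sum_vP(u,v)\chi_x(u,v)=0$, part 2 of Lemma 1 gives
$$\sum_u\pi_uP(u,y)\chi_x(u,y)=\langle\chi_x,\psi_y\rangle=\sum_u\pi_uP(u,y)\big(f_x(y)-f_x(u)\big).$$
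Therefore $\sum_u\pi^x_uP^x(u,y)=\pi^x_y$, and $\pi^x$ is the stationary distribution of $P^x$.

**Step 3: testing.** For distinct $x,x'\in\mathcal A$,
$$(f_x-f_{x'})(x')-(f_x-f_{x'})(x)=\theta\,d(x,x')^2\ge10\varepsilon.$$
Thus $\|f_x-f_{x'}\|\ge5\varepsilon$. If $\tilde\pi$ has relative error at most $\varepsilon$ for $\pi^x$, then $\|\tilde\pi/\pi-1-f_x\|\le2\varepsilon$. The success events for different $x$ are therefore disjoint.

Start each chain from its own stationary distribution, and let $\mathbb P^x$ and $\mathbb P$ be the laws of the trajectory under $P^x$ and $P$. For some $x$, the success event has probability at most $1/|\mathcal A|$ under $\mathbb P$ and at least $3/4$ under $\mathbb P^x$. The data processing inequality gives $\mathrm{KL}(\mathbb P^x\,\|\,\mathbb P)\ge c\log|\mathcal A|$. The chain rule, with each term bounded by its chi-square divergence, gives
$$\mathrm{KL}(\mathbb P^x\,\|\,\mathbb P)\le\|f_x\|^2+2t\theta^2d(x,o)^2\le C\varepsilon^2+Ct\varepsilon^2/r^2.$$
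For small $\varepsilon$ these bounds imply $t\ge c\Sigma^2/\varepsilon^2$, and (7) completes the proof. ∎

## References

[1] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *KDD*, 2014.

[2] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," *KDD*, 2016.

[3] O. Levy and Y. Goldberg, "Neural word embedding as implicit matrix factorization," *NeurIPS*, 2014.

[4] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," *WSDM*, 2018.

[5] C. Lin, D. Sussman and P. Ishwar, "Ergodic limits, relaxations, and geometric properties of random walk node embeddings," arXiv:2109.04526, 2021.

[6] J. Ding, J. R. Lee and Y. Peres, "Cover times, blanket times, and majorizing measures," *Annals of Mathematics*, 2012.

[7] K.-M. Chung, H. Lam, Z. Liu and M. Mitzenmacher, "Chernoff–Hoeffding bounds for Markov chains: Generalized and simplified," *STACS*, 2012.

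[8] J. Qiu, C. Wang, B. Liao, R. Peng and J. Tang, "A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices," *NeurIPS*, 2020.

[9] D. Kloepfer, A. I. Aviles-Rivero and D. Heydecker, "Delving into deep walkers: A convergence analysis of random-walk-based vertex embeddings," arXiv:2107.10014, 2021.

[10] S. O. Chan, Q. Ding and S. H. Li, "Learning and testing irreducible Markov chains via the k-cover time," *ALT*, 2021.

[11] P. Winkler and D. Zuckerman, "Multiple cover time," *Random Structures & Algorithms*, 1996.

[12] J. Kahn, J. H. Kim, L. Lovász and V. H. Vu, "The cover time, the blanket time, and the Matthews bound," *FOCS*, 2000.

[13] N. Eisenbaum and H. Kaspi, "On the continuity of local times of Borel right Markov processes," *Annals of Probability*, 2007.

[14] M. T. Barlow, "Necessary and sufficient conditions for the continuity of local time of Lévy processes," *Annals of Probability*, 1988.

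[15] M. B. Marcus and J. Rosen, "Sample path properties of the local times of strongly symmetric Markov processes via Gaussian processes," *Annals of Probability*, 1992.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[17] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Annals of Mathematics*, 2014.

[18] P. Billingsley, "Statistical methods in Markov chains," *Annals of Mathematical Statistics*, 1961.

[19] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," *STOC*, 1996.

[20] T. G. Kurtz, "The optional sampling theorem for martingales indexed by directed sets," *Annals of Probability*, 1980.

[21] A. E. Holroyd and J. Propp, "Rotor walks and Markov chains," in *Algorithmic Probability and Combinatorics*, AMS, 2010.

[22] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.
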